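# The price of compression in least-squares regression: minimax rates with applications to federated learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least-squares regression in dimension $d$ when each of $K$ observations is compressed to $b=d/\omega$ bits. Philippenko and Dieuleveut (2024) showed that the usual compressors make the variance of averaged SGD grow with the condition number $\kappa$ of the features, whereas partial participation does not. We determine when this loss can be avoided, allowing arbitrary adaptive compressors and arbitrary estimators.

For Gaussian features with unknown covariance and noise level $\sigma$, the minimax excess risk has a phase transition at $K\approx d\omega^2$. Below it, the risk is of order $\sigma^2\min(1,\kappa d\omega/K)$, so no compressor escapes the condition number. Above it, the risk is of order $\sigma^2d\omega/K$. Both rates are sharp up to absolute constants, and the threshold is sharp up to logarithms. On ill-conditioned problems, shortening every message by a factor $\omega$ therefore multiplies the sample size by about $\omega^2$. Partial participation with the same average bandwidth multiplies it only by about $\omega$.

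## 1. Introduction

For least-squares regression (LSR), averaged SGD has variance $\sigma^2d/K$ whatever the covariance $H$ of the features (Bach and Moulines, 2013). Philippenko and Dieuleveut (2024) found that compression destroys this property. The variance becomes $\mathrm{Tr}(\mathfrak C H^{-1})/K$, where $\mathfrak C$ is the covariance of the compressed gradient noise. Quantization, sparsification and sketching can all put noise in directions of low curvature, which makes this trace proportional to the condition number. Among the schemes they examined, only partial participation always avoids the loss. Their results concern one algorithm and a list of compressors, and leave open whether the loss is intrinsic.

Existing lower bounds do not answer this question. Statistical bounds under communication constraints explain a loss of $d/b$ (Zhang et al., 2013; Braverman et al., 2016; Barnes et al., 2020; Acharya et al., 2023). However, a hard instance with known $H$ cannot exhibit the condition number, because the clients can whiten their features. Compressors adapted to a known curvature do perform better (Safaryan et al., 2021).

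In distributed optimization, the condition-number bounds of Arjevani and Shamir (2015) and He et al. (2023) restrict the form of the algorithm. The unrestricted bounds of Korhonen and Alistarh (2021) do not grow with $\kappa$. A cost of not knowing the covariance was recently established for a different constraint, privacy, by Gaucher et al. (2026).

> **Goal.** Determine the best excess risk that any compression scheme and any estimator can achieve for LSR when the covariance is unknown and ill-conditioned.

**Take-away 1.** *With fewer than about $d\omega^2$ observations, the worst-case variance of plain sketching cannot be improved by any method.*

**Take-away 2.** *With more observations, a compressor learned from the messages removes the condition number.*

**Take-away 3.** *At equal average bandwidth, partial participation can need about $\omega$ times fewer observations than every fixed-length compressor.*

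**Model 1.** The observations $(x_k,y_k)_{k\le K}$ are i.i.d., with $x\sim\mathcal N(0,H)$ and $y=\langle x,w_*\rangle+\varepsilon$. The noise $\varepsilon$ is an independent centered Gaussian of variance at most $\sigma^2$. We assume
$$\kappa^{-1}I\preccurlyeq H\preccurlyeq I,\qquad \|H^{1/2}w_*\|\le\sigma .$$
Only $d$, $\sigma$ and $\kappa\ge2$ are known. The excess risk is $F(w)-F(w_*)=\frac12\|H^{1/2}(w-w_*)\|^2$.

The bound on $w_*$ isolates the variance from the initial condition. Our lower bounds remain valid without it.

**Definition 1 ($b$-bit protocol).** Let $1\le b\le d$ and $\omega=d/b$. For $k=1,\dots,K$, client $k$ sends $M_k\in\{0,1\}^b$. The law of $M_k$ is an arbitrary function of $(x_k,y_k)$, of $M_1,\dots,M_{k-1}$ and of a shared random seed. The server outputs any function $\hat w$ of the messages and the seed. The minimax risk is
$$\mathcal R_K=\inf_{\text{protocols}}\ \sup_{\text{Model 1}}\ \mathbb E\big[(F(\hat w)-F(w_*))\wedge\sigma^2\big].$$

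Computation, server memory and downlink communication are unlimited.

**Challenges, contributions and structure of the paper.** A protocol can learn a few directions of low curvature quickly, and can then measure them very precisely. The Fisher information of a message is therefore not uniformly small. We must show that such directions remain few, although the messages are arbitrary and their total length can far exceed $d^2$ bits.

1. Section 2 states the lower bound, which is our main result, and a matching algorithm.
2. Section 3 draws the consequences for federated learning.
3. The proofs are in Appendices A to C.

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $a\wedge a'$ for a minimum. The letters $c,C$ denote positive absolute constants, and $\asymp$ is equality up to such constants. Projectors are orthogonal. We set $\ell=\ln(e\omega)$, and assume that $d$ exceeds an absolute constant.

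## 2. Minimax rates for compressed LSR

### 2.1 Lower bound for arbitrary protocols

**Theorem 1 (Lower bound).**

(i) *For every $K$, we have $\mathcal R_K\ge c\,\sigma^2\,(1\wedge d\omega/K)$.*

(ii) *If $K\le d\omega^2/\ell^8$, then*
$$\mathcal R_K\ \ge\ c\,\sigma^2\Big(1\wedge\frac{\kappa\,d\,\omega}{K}\Big).$$

Part (i) is the familiar loss of $d/b$ and is included for completeness. Part (ii) is the new statement. It shows that the compression ratio and the condition number multiply.

### 2.2 A matching algorithm

We use a standard sign compressor. Let $r=20\sqrt d$. For $v\in\mathbb R^d$, put $\bar v=v\mathbf 1_{\|v\|\le r}$ and $v^\circ=(\bar v,\sqrt{r^2-\|\bar v\|^2})/r$, a unit vector of $\mathbb R^{d+1}$. Given shared standard Gaussian vectors $\phi_0,\dots,\phi_b\in\mathbb R^{d+1}$, fresh for each client, define
$$e_i=\mathrm{sign}\langle\phi_i,v^\circ\rangle,\qquad \zeta_i=r\sqrt{\pi/2}\;e_i\,(\phi_i)_{1:d}.$$
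Given $v$, the $\zeta_i$ are i.i.d. with mean $\bar v$.

**Algorithm 1.** Start from $A=I$. Each client applies the compressor to $v=Ax$.

1. *Whitening.* Split the first $K/2$ clients into $T$ equal groups. Each client sends $(e_0e_i)_{1\le i\le b}$. After each group, the server averages $\frac1{b(b+1)}\sum_{i\ne i'}\zeta_i\zeta_{i'}^\top$ into $\hat\Sigma$ and sets $A\leftarrow(\hat\Sigma+I/4)^{-1/2}A$. It keeps $A$ if this matrix is not positive definite.
2. *Regression.* At the current iterate $\beta$, each remaining client sends $(e_i\,\mathrm{sign}(\langle\beta,v\rangle-y))_{1\le i\le b}$. The server runs projected SGD with gradient $\mathrm{sign}(\langle\beta,v\rangle-y)\frac1b\sum_{i=1}^b\zeta_i$. It returns $A^\top\bar\beta$, where $\bar\beta$ is a weighted average of the iterates.

The parameters are given in Appendix C. The first phase adapts the recursive preconditioning that Kamath et al. (2019) introduced for privacy. Its cost of $d\omega^2$ clients per group parallels the cost of covariance estimation from linear sketches (Azizyan et al., 2018).

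**Theorem 2 (Upper bound).** *If $\kappa\le2^d$, then for every $K$,*
$$\mathcal R_K\le C\sigma^2\,\frac{d\omega}{K}\Big(1+\kappa\,2^{-K/(Cd\omega^2)}\Big).$$

The next corollary follows directly from the two theorems.

**Corollary 3 (Phase transition).** *If $\kappa\le 2^d$, then*
$$\mathcal R_K\asymp\begin{cases}\sigma^2\,(1\wedge\kappa d\omega/K)&\text{if }K\le d\omega^2/\ell^8,\\[2pt] \sigma^2\,d\omega/K&\text{if }K\ge Cd\omega^2\ln\kappa .\end{cases}$$
*For $0<\alpha<c$, the least $K$ such that $\mathcal R_K\le\alpha\sigma^2$ lies between*
$$c\,d\omega\Big(\frac1\alpha+\frac\kappa\alpha\wedge\frac{\omega}{\ell^8}\Big)\quad\text{and}\quad C\,d\omega\Big(\frac1\alpha+\frac\kappa\alpha\wedge\omega\ln\kappa\Big).$$

**Conclusion.** Up to logarithms, the condition number cannot be avoided before there are enough messages to estimate the entire covariance matrix.

## 3. Application to federated learning

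### 3.1 Classical compressors

Definition 1 covers distributed compressed SGD with any number of workers, provided each message uses one fresh observation. Here $K$ counts all messages. It also covers biased compressors, compressors tuned from past messages, and second-order methods run by the server.

For Gaussian sketching onto $h\le d/2$ dimensions, the covariance formula of Philippenko and Dieuleveut gives a limit variance of order $\sigma^2\mathrm{Tr}(H)\mathrm{Tr}(H^{-1})/(hK)$. Its worst case over Model 1 is of order $\sigma^2\kappa d^2/(hK)$. Counting a constant number of bits per coordinate, this is the rate in Theorem 1(ii).

### 3.2 Partial participation

Suppose instead that one client in every $\lceil\omega\rceil$ sends $d$ bits and the others stay silent. The average bandwidth is at most $b$. Applying Theorem 2 to the participants, with compression ratio one, gives the following.

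**Corollary 4 (Separation).** *If $\kappa\le2^d$, partial participation achieves risk $C\sigma^2d\omega/K$ once $K\ge Cd\omega\ln\kappa$. In particular, take $\omega$ large, $\kappa=\omega$ and $K=\lfloor d\omega^2/\ell^8\rfloor$. Then every $b$-bit protocol has worst-case risk at least $c\sigma^2$, while partial participation achieves $C\sigma^2\ell^8/\omega$.*

## 4. Conclusion and open directions

**Conclusion.** The sensitivity of compressed SGD to ill-conditioning reflects a limit on all protocols with short messages. It lasts for about $d\omega^2$ observations and can be removed afterwards.

**Open directions.** We do not determine the risk between $d\omega^2/\ell^8$ and $Cd\omega^2\ln\kappa$. Our model also excludes clients that keep private state across many observations, since they can imitate partial participation by buffering. The trade-off for clients with a small local batch is open, as is the extension of Theorem 2 to general feature distributions.

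---

# Supplementary material

## A. Technical results

### A.1 Useful inequalities

The first lemma collects standard facts, of the kind used by Barnes et al. (2020).

**Lemma S1.** *Let $(\xi,g)$ be a standard Gaussian vector, let $h(\xi,g)\in[0,1]$, and put $\iota=-\ln\mathbb Eh<\infty$. Let $\mathbb E_h$ denote expectation under the law reweighted by $h/\mathbb Eh$. For any random vector $V$,*
$$\|\mathbb E_h\xi\|^2\le2\iota,\qquad \|\mathbb E_hVg^\top\|_F^2\le(2+4\iota)\,\mathbb E_h\|V\|^2,\qquad \|\mathbb E_h\xi g^\top\|_F^2\le2\iota(2+4\iota).$$
*Moreover, if $M$ takes at most $2^b$ values and has law $p$, then $\mathbb P(-\ln p(M)>b+t)\le e^{-t}$.*

*Proof.* Jensen's inequality gives $\mathbb E_h\varphi\le\iota+\ln\mathbb Ee^{\varphi}$. Taking $\varphi=\langle\mathbb E_h\xi,\xi\rangle$ gives the first bound. Taking $\varphi=\langle u,g\rangle^2/4$ for a unit vector $u$ gives $\|\mathbb E_hgg^\top\|\le2+4\iota$. The second bound follows by applying Cauchy–Schwarz to $\mathbb E_h\langle V,Bg\rangle$ with $\|B\|_F=1$.

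For the third bound, take $V=\mathbb E_h[\xi\mid g]$. The first bound, applied given $g$, and Jensen's inequality yield $\mathbb E_h\|V\|^2\le2\iota$. The last claim is a union bound over the values of $M$. ∎

### A.2 An auxiliary inequality

The next lemma is a van Trees-type inequality that allows exact adaptive queries.

Let $Z\in\mathbb R^{d\times m}$ be standard Gaussian. An *observer* takes a bounded number of steps, each chosen from its history. There are three kinds of steps.

- *Message.* It receives a variable whose conditional density is a positive $C^1$ function $\lambda$ of $Z$. The score $\Delta=\nabla_Z\ln\lambda$ is square-integrable, and is centered given $Z$ and the history.
- *Query.* It receives $Zg$ or $Z^\top u$, for a vector $g$ or $u$ of its choice.
- *Free step.* It receives a variable that is independent of $Z$ given the history.

The observer maintains nonincreasing projectors $P$ on $\mathbb R^d$ and $Q$ on $\mathbb R^m$, which are functions of its history. They annihilate all previously queried vectors $u$ and $g$, respectively. Before querying a unit vector $u$ in the range of $P$, it may declare the query *marked*. Let $\mathcal I=\mathbb E\sum_{\text{messages}}\|P\Delta\|_F^2$. In all sums, the projectors are taken just before the step.

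**Lemma S2.**
$$\mathbb E\sum_{\rm marked}\operatorname{rank}Q\ \le\ \frac32\,\mathbb E\sum_{\rm marked}\|QZ^\top u\|^2+\frac12\,\mathcal I .$$

*Proof.* Let $S$ be the sum of the past scores. Given the history, $Z$ lies in the affine space defined by the answers to the queries. Its density there is proportional to $e^{-\|Z\|_F^2/2}\prod\lambda$.

At a marked query, the vector field $Z\mapsto u(QZ^\top u)^\top$ is tangent to this space and has divergence $\operatorname{rank}Q$. Integrating by parts, conditionally on the history,
$$\operatorname{rank}Q=\mathbb E\langle QZ^\top u,\,Q(Z-S)^\top u\rangle\le\tfrac32\mathbb E\|QZ^\top u\|^2+\tfrac12\mathbb E\|QS^\top u\|^2 .$$

Now consider $\|PSQ\|_F^2$, which starts at zero. Since scores are centered, a message increases its expectation by at most $\mathbb E\|P\Delta\|_F^2$. Shrinking a projector cannot increase it, and a marked query decreases it by at least $\|QS^\top u\|^2$. Hence $\mathbb E\sum_{\rm marked}\|QS^\top u\|^2\le\mathcal I$. ∎

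## B. Proof of Theorem 1

### B.1 Proof principle

The features have variance $1/\kappa$ on the orthogonal complement of the columns of hidden Gaussian matrices $Z_1,\dots,Z_J$. The information that a message carries about $w_*$ is governed by the gradient $G$ of its log-likelihood. Lemma S1 gives only $\|G\|^2\lesssim\kappa b$, and we want $\|G\|^2\lesssim b$.

A large gradient must be nearly orthogonal to the hidden columns. By Lemma S2, finding one such direction costs about $d$ units of Fisher information on the $Z_j$. A message supplies about $b^2/d$ units outside the directions already found. So about $K/\omega^2$ directions are found, and these can be discarded when $K\ll d\omega^2$.

The difficulty is that $G$ depends on the $Z_j$, so Lemma S2 does not apply to it. We replace $G$ by an average of a few gradients that an observer can compute, as in Maurey's sampling argument. So few samples improve the bound by only a small factor. We therefore place the $Z_j$ at geometrically spaced scales and iterate.

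The idea of collecting nearly orthogonal directions in a small subspace comes from memory lower bounds (Marsden et al., 2022; Menart et al., 2026).

### B.2 The hard instance

By scaling, take $\sigma=1$. The risk $\mathcal R_K$ is nonincreasing in $K$ and nondecreasing in $\kappa$. We may therefore assume $K\ge d\omega$ and $2\le\kappa\le2K/(d\omega)$, and must show that $\mathcal R_K\ge c\kappa d\omega/K$.

For bounded $\omega$, part (ii) follows from part (i), which we prove in B.5. So assume that $\omega$ exceeds a large absolute constant and that $K\le d\omega^2/\ell^8$. For a small constant $\varepsilon_0$, set
$$J=\lceil\log_2\omega\rceil,\qquad m_1=\lfloor d/4\rfloor,\qquad m_j=m=\lfloor d/(4J)\rfloor\ \ (j\ge2),$$
$$a_j^2=\frac{2^{-j}}{100\,d},\qquad s_j=a_j^2m_j,\qquad \nu^2=\frac1{\kappa(J+2)},\qquad \rho^2=\frac{\varepsilon_0\omega}{K}.$$
Then
$$d/m\le C\ell,\qquad \nu^{-2}\le C\omega/\ell^7,\qquad \kappa\rho^2d\le2\varepsilon_0. \tag{1}$$

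Let $z\in\mathbb R^d$ and $Z_j\in\mathbb R^{d\times m_j}$ be independent standard Gaussians, and put $\theta=(z,Z_1,\dots,Z_J)$. Given $\theta$, an observation $(x,y)$ is generated from independent standard Gaussians $y,g_j,\xi_j$ by
$$v_0=\rho yz+\nu\xi_0,\qquad v_j=v_{j-1}+a_jZ_jg_j+\nu\xi_j,\qquad x=v_J+\nu\xi_{J+1}.$$
Thus $(x,y)$ is jointly Gaussian. With $\Sigma=\kappa^{-1}I+\sum_ja_j^2Z_jZ_j^\top$,
$$H=\Sigma+\rho^2zz^\top,\qquad w_*=\frac{\rho\,\Sigma^{-1}z}{1+\rho^2z^\top\Sigma^{-1}z}. \tag{2}$$

Let $\mathcal G$ be the event that $\|z\|^2\le2d$ and $\|Z_j\|\le3\sqrt d$ for all $j$. Standard Gaussian tail bounds give $\mathbb P(\mathcal G^c)\le e^{-cd}$. On $\mathcal G$, the instance belongs to Model 1, by (1) and because $\mathbb Ey^2=1$.

We bound the Bayes risk, so we may fix the shared seed. For a round $k$ and given past messages, write $M=M_k$ and let $f^j_M(y,v)$ be the probability of $M$ given $y$ and $v_j=v$. This function depends on $\theta$ only through $Z_{j+1},\dots,Z_J$. As a Gaussian convolution, it is smooth in $v$, and either positive or identically zero in $v$. Define
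$$G^j=\nabla_v\ln f^j_M(y,v_j),\qquad \iota_j=-\ln f^j_M(y,v_j).$$
Gaussian integration by parts gives
$$\nu G^j=\mathbb E[\xi_{J+1}\mid y,v_j,M],\qquad a_jZ_j^\top G^{j-1}=\mathbb E[g_j\mid y,v_{j-1},M].$$
With Lemma S1, it follows that
$$G^{j-1}=\mathbb E[G^j\mid y,v_{j-1},M],\qquad \|G^j\|^2\le\frac{2\iota_j}{\nu^2},\qquad \|Z_j^\top G^{j-1}\|^2\le\frac{2\iota_{j-1}}{a_j^2}. \tag{3}$$
Each $\iota_j$ exceeds $b+t$ with probability at most $e^{-t}$, conditionally on $y$, $\theta$ and the past.

### B.3 Probes

We add auxiliary experiments, called *probes*, which the protocol never sees. For a constant $C_1$ fixed below, put
$$L=b+10\ell,\qquad n=\lceil C_1d/m\rceil,\qquad \tau=\frac{m^2}{C_1L}.$$
Constants written $C$ do not depend on $C_1$, while constants written $C'$ may.

A probe at level $j\in\{1,\dots,J\}$ may *fire* and output a vector. In round $k$, let $P_j$ project onto the orthogonal complement of the vectors output at levels $\ge j$ in earlier rounds. Level $j$ is *active* if there are at most $d/\ell^3$ such vectors. Level $J+1$ is always active, with $P_{J+1}=I$. Note that $P_j\preccurlyeq P_{j+1}$, and that level $j+1$ is active whenever level $j$ is.

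In each round, each active level $j\le J$ performs the following probe with fresh randomness.

1. Draw $(y,v_0,\dots,v_{j-1},M)$ with the law that it has for client $k$.
2. Draw $n$ independent copies $(g^i,\xi^i)$ of $(g_j,\xi_j)$ from their law given $(y,v_{j-1},M)$. Let $\hat G$ be the average of the resulting values of $G^j$.
3. Put $W=(1+y^2)\|P_j\hat G\|^2$. Fire and output $\hat G$ with probability $\frac12\wedge(s_jW/\tau)$.

Let $R_j$ be the expected number of firings at level $j$. For $0\le j\le J$, define
$$X_j=\sum_{k=1}^K\mathbb E\big[\mathbf 1_{\{j+1\text{ active}\}}\,(1+y^2)\,\|P_{j+1}G^j\|^2\big].$$

For $1\le j\le J$, we define *observer $j$* for the matrix $Z=Z_j$. It knows the rest of $\theta$. In each round, as long as level $j$ is active, it takes the following steps in order.

- *Probe at level $j$.* It receives the message $\varnothing$ if the probe does not fire, and $(y,v_{j-1},M,g^1,\dots,g^n)$ otherwise. After a firing, it queries each $Zg^i$ and receives $\hat G$. It then makes the marked query $u=P_j\hat G/\|P_j\hat G\|$.
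- *Each probe at a level above $j$.* It receives $\varnothing$ or $(y,v_{j-1},g_j)$ in the same way. After a firing, it queries $Zg_j$, receives $\hat G$, and queries $Z^\top\hat G$.
- *Client.* It receives the message $M_k$.

Receiving $\hat G$ is a free step, because its conditional law depends on $Z$ only through the products just queried. The projector $P$ annihilates exactly the span of the output vectors received. The projector $Q$ annihilates exactly the span of the queried vectors $g$ and of the answers $Z^\top u$.

At a marked query,
$$\operatorname{rank}Q\ge m_j-(n+1)(d/\ell^3+1)\ge m_j/2,\qquad QZ^\top(I-P_j)=0. \tag{4}$$

### B.4 Two bounds

**Lemma S3 (Information about $Z_j$).** *The quantity $\mathcal I$ of observer $j$ satisfies*
$$\mathcal I_j\le Ca_j^2L\,(X_j+Kb)+\frac{C'd}{\ell^4}\Big(\sum_{i\ge j}R_i+KJ\omega^{-5}\Big).$$

*Proof.* We treat each message conditionally on $\theta$ and the history. The scores below have moments bounded uniformly in $Z$. This justifies differentiating under the integral, so the scores are centered.

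*Client messages.* The score is $\Delta=a_j\mathbb E[G^jg_j^\top\mid M]$. Let $\iota$ be minus the logarithm of the probability of $M$. Lemma S1 gives
$$\|P\Delta\|_F^2\le a_j^2(2+4\iota)\,\mathbb E\big[\|P_{j+1}G^j\|^2\mid M\big].$$
The event $\iota>L$ has probability at most $\omega^{-10}$. By (3) and Hölder's inequality, it contributes at most $Ca_j^2b^2\nu^{-2}\omega^{-5}\le Ca_j^2Lb$ to the expectation. Summing over rounds gives the first term of the lemma.

*Probes that do not fire.* Let $\pi\le1/2$ be the firing probability. The score of $\varnothing$ equals $-\mathbb E[\Delta\mathbf 1_{\rm fire}]/(1-\pi)$. By Cauchy–Schwarz,
$$\mathbb E\|\Delta\|_F^2\le2\,\mathbb E\big[\|\Delta\|_F^2\mathbf 1_{\rm fire}\big]. \tag{5}$$

*Firing at level $j$.* Fix the message $(y,v_{j-1},M,g^1,\dots,g^n)$, and define
$$h(\xi^1,\dots,\xi^n)=\Big(\frac12\wedge\frac{s_jW}\tau\Big)\prod_{i=1}^nf^j_M(y,\,v_{j-1}+a_jZg^i+\nu\xi^i).$$
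Let $\bar h$ be its standard Gaussian mean. Take as reference measure the product of the law of $(y,v_{j-1})$, counting measure for $M$, and Gaussian measure for the $g^i$. The message then has density $\bar h\cdot f^{j-1}_M(y,v_{j-1})^{1-n}$.

The function $h$ depends on $Z$ and the $\xi^i$ only through the sums $a_jZg^i+\nu\xi^i$. Therefore
$$\Delta=\frac{a_j}\nu\Big(\sum_{i=1}^n(\mathbb E_h\xi^i)(g^i)^\top-(n-1)\,\mathbb E[\xi_jg_j^\top\mid y,v_{j-1},M]\Big).$$
Lemma S1 yields
$$\|\Delta\|_F^2\le\frac{Ca_j^2}{\nu^2}\Big(\ln(1/\bar h)\sum_i\|g^i\|^2+n^2(1+\iota_{j-1})^2\Big).$$

By the formula for the density, firing with $\iota_{j-1}\le b+t$ and $\bar h<e^{-(n+1)(b+t)}$ has probability at most $e^{-t}$. Each $g^i$ is marginally standard Gaussian, so $\mathbb P(\|g^i\|^2>2m_j+3t)\le e^{-t}$. Since $a_j^2\le1/d$, we obtain for all $t\ge0$
$$\mathbb P\Big(\text{fire},\ \|\Delta\|_F^2>Cn^2\nu^{-2}(b+t)(1+t/d)\Big)\le(n+2)e^{-t}.$$
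Splitting at $t=10\ell$ and using (1),
$$\mathbb E\big[\|\Delta\|_F^2\mathbf 1_{\rm fire}\big]\le Cn^2\nu^{-2}L\,(\pi+n\omega^{-10})\le C'd\,\ell^{-4}(\pi+\omega^{-5}).$$

*Firing at a level above $j$.* Let $h(\xi_j)$ be the firing probability given $(y,v_j)$. The message has density $\bar h$ and score $(a_j/\nu)(\mathbb E_h\xi_j)g_j^\top$. Firing with $\bar h<e^{-t}$ has probability at most $e^{-t}$, so the same bound holds.

Summing over all probes gives the second term of the lemma. ∎

**Lemma S4 (Gradients are small outside a small subspace).** *For a suitable $C_1$, we have $X_0\le CKb$ and $\sum_jR_j\le C'd/\ell^4$.*

*Proof.* Put
$$\chi_j=\frac{s_{j+1}X_j}{Kb},\qquad r_j=\frac{\tau R_j}{Kb}.$$
By (3) and (1), $\chi_J\le Cs_{J+1}\nu^{-2}\le1$. We now bound $\chi_{j-1}$ in terms of $r_j$, and $r_j$ in terms of $\chi_j$.

*First inequality.* By (3), $\hat G$ has conditional mean $G^{j-1}$. By Jensen's inequality, $X_{j-1}$ is at most the expected sum of $W$ over the probes at level $j$. Moreover,
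$$W\le\frac\tau{s_j}\Big(\frac12\wedge\frac{s_jW}\tau\Big)+\frac{2s_j}\tau W^2,\qquad \mathbb EW^2\le Cb^2\nu^{-4}.$$
By (1), $b\nu^{-4}/\tau\le C'\ell^{-11}$. Hence
$$\chi_{j-1}\le r_j+1. \tag{6}$$

*Second inequality.* At a marked query, (4) gives
$$QZ_j^\top P_j\hat G=QZ_j^\top G^{j-1}+QZ_j^\top P_j(\hat G-G^{j-1}).$$
The firing probability is at most $s_jW/\tau$. So, for each probe at level $j$,
$$\mathbb E\big[\mathbf 1_{\rm fire}\|QZ_j^\top u\|^2\big]\le\frac{2s_j}\tau\,\mathbb E\Big[(1+y^2)\Big(\|Z_j^\top G^{j-1}\|^2+\|Z_j\|^2\|P_j(\hat G-G^{j-1})\|^2\Big)\Big].$$

By (3), the first term in the expectation contributes at most $Cb/a_j^2$. In the second, $P_j\hat G$ has conditional variance at most $\frac1n\mathbb E[\|P_{j+1}G^j\|^2\mid y,v_{j-1},M]$. We may replace $\|Z_j\|^2$ by $9d$, at an additive cost of $Cde^{-cd}b\nu^{-2}\le Cb$. Lemma S2 and (4) now give
$$\frac{m_jR_j}2\le\frac{Cs_j}\tau\Big(\frac{Kb}{a_j^2}+\frac dnX_j\Big)+\frac{\mathcal I_j}2 .$$

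Multiply by $2\tau/(m_jKb)$ and insert Lemma S3. We have $s_j/m_j=a_j^2=2s_{j+1}/m$, $d/(nm)\le1/C_1$, $\tau L/m^2=1/C_1$ and $\tau/b\le\omega^2$. This yields
$$r_j\le C_0\Big(1+\frac{\chi_j+1}{C_1}\Big)+\frac{C'}{\ell^3}\Big(1+\sum_{i\ge j}r_i\Big), \tag{7}$$
where $C_0$ does not depend on $C_1$.

*Putting things together.* Choose $C_1=3C_0+2$. Suppose that $\chi_j\le3C_0+1$ and that $r_i\le3C_0$ for all $i>j$. Since $J\le2\ell$ and $\omega$ is large, (7) gives $r_j\le3C_0$. Then (6) gives $\chi_{j-1}\le3C_0+1$. By downward induction, these bounds hold at every level.

Since $s_1\ge1/1000$, we get $X_0\le CKb$. Finally,
$$\sum_jR_j\le\frac{3C_0JKb}\tau\le\frac{C'\ell^4K}{\omega^2}\le\frac{C'd}{\ell^4}.\qquad∎$$

### B.5 Final theorem

We apply Lemma S2 once more, to the $d\times1$ matrix $z$, with $Q=1$. The observer knows $Z_1,\dots,Z_J$. While level 1 is active, it receives the client messages and, from each probe, the message $\varnothing$ or $(y,v_0)$. After a firing it receives $\hat G$, which is a free step because the rest of the probe depends on $z$ only through $v_0$. It uses $P=P_1$.

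A client message has score $\rho\,\mathbb E[yG^0\mid M]$. By Lemma S4, these messages contribute at most $\rho^2X_0\le C\varepsilon_0d$ to $\mathcal I$.

A firing has score $\rho y\xi_0/\nu$. We use (5) and truncate at $y^2\le C\ell$ and $\|\xi_0\|^2\le Cd$. Each probe then contributes at most
$$C\rho^2\nu^{-2}d\,\ell\,(\pi+\omega^{-5})\le C\ell^2(\pi+\omega^{-5}).$$
By Lemma S4, the total over all probes is at most $C'd/\ell^2$. Thus $\mathcal I\le d/8$ for small $\varepsilon_0$ and large $\omega$.

By Markov's inequality, there are at most $d/\ell^3$ firings in all with probability at least $1-C'/\ell$. On this event, let $\Pi$ project onto the orthogonal complement of the columns of the $Z_j$, of the output vectors, and of $\hat w$. Otherwise let $\Pi=0$. There are at most $d/2$ columns, so $\mathbb E\operatorname{rank}\Pi\ge d/4$.

The observer knows $\Pi$. Let it finish with marked queries along an orthonormal basis of the range of $\Pi$. Lemma S2 gives
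$$\frac d4\le\frac32\,\mathbb E\|\Pi z\|^2+\frac d{16},$$
so $\mathbb E\|\Pi z\|^2\ge d/8$. Since $\mathbb P(\mathcal G^c)\le e^{-cd}$, it follows that $\mathbb E[\|\Pi z\|^2\mathbf 1_{\mathcal G}]\ge d/16$.

We have $\Pi\hat w=0$ and $\Pi\Sigma^{-1}=\kappa\Pi$. On $\mathcal G$, the denominator in (2) is at most 2. Hence, on $\mathcal G$,
$$F(\hat w)-F(w_*)\ge\frac1{2\kappa}\|\Pi w_*\|^2\ge\frac{\kappa\rho^2}8\|\Pi z\|^2 .$$
By (1), the right side is at most 1 on $\mathcal G$, so it also bounds the truncated loss from below. Therefore
$$\mathcal R_K\ge\frac{\kappa\rho^2d}{128}=\frac{\varepsilon_0}{128}\cdot\frac{\kappa d\omega}K ,$$
which proves (ii).

For (i), take $\kappa=2$ and $J=0$, with any $\omega$ and any $K\ge d\omega$. There are no probes, and $\nu^2=1/4$, so (3) gives $X_0\le CKb$ directly. The argument of this subsection then applies unchanged. ∎

## C. Proof of Theorem 2

Take $\sigma=1$. The features are unit-scale throughout, in the sense that $v=Ax$ has covariance $\Sigma\preccurlyeq I$ whenever the preceding groups have succeeded. In that case $\mathbb P(\|v\|>r)\le1/400$ by Markov's inequality.

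### C.1 Two bounds

**Lemma S5 (Whitening).** *Suppose that $\kappa_0^{-1}I\preccurlyeq\Sigma\preccurlyeq I$. Consider a group of $N\ge C_2d\omega^2$ clients, where $C_2$ is a large absolute constant. With probability at least $1-e^{-cN/\omega^2}$, the updated covariance lies between $(1+\kappa_0/2)^{-1}I$ and $I$.*

*Proof.* The server can compute $\zeta_i\zeta_{i'}^\top$, because $e_ie_{i'}=(e_0e_i)(e_0e_{i'})$. We have $\mathbb E\hat\Sigma=\mathbb E\bar v\bar v^\top$. By Cauchy–Schwarz, this matrix is within $\sqrt{3/400}<1/8$ of $\Sigma$.

Fix a unit vector $u$, and write $\langle\zeta_i,u\rangle=q+\delta_i$ with $q=\langle\bar v,u\rangle$. Given $v$, the $\delta_i$ are independent and centered, with sub-Gaussian norm at most $Cr$. One client contributes
$$q^2+\frac{2q}{b+1}\sum_i\delta_i+\frac{(\sum_i\delta_i)^2-\sum_i\delta_i^2}{b(b+1)}$$
to the average $u^\top\hat\Sigma u$. This variable has sub-exponential norm at most $C(1+r^2/b)\le C\omega$.

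By Bernstein's inequality, the average deviates from its mean by more than $1/16$ with probability at most $2e^{-cN/\omega^2}$. A union bound over a $1/4$-net of size $9^d$ gives $\|\hat\Sigma-\Sigma\|\le1/4$ with the stated probability. On this event,
$$\Sigma\preccurlyeq\hat\Sigma+I/4\preccurlyeq\Sigma+I/2\preccurlyeq(1+\kappa_0/2)\Sigma,$$
which proves the claim. ∎

**Lemma S6 (Regression).** *Suppose that $\kappa_0^{-1}I\preccurlyeq\Sigma\preccurlyeq I$. With $N$ clients, the second phase achieves*
$$\mathbb E\big[(F(\hat w)-F(w_*))\wedge1\big]\le C\kappa_0d\omega/N.$$

*Proof.* Let $\beta_*=A^{-\top}w_*$, so that $\|\beta_*\|\le\sqrt{\kappa_0}$. We project the iterates onto the ball of this radius. The stochastic gradient is an unbiased subgradient of the convex function
$$\Phi(\beta)=\mathbb E\big[|\langle\beta,v\rangle-y|\,\mathbf 1_{\|v\|\le r}\big].$$
Its second moment is at most $B^2=r^2(1+\pi d/(2b))\le Cd\omega$.

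For centered Gaussian noise of variance at most 1, we have $\mathbb E|a-\varepsilon|-\mathbb E|\varepsilon|\ge c(a^2\wedge|a|)$ for all real $a$. Put $t=\|\Sigma^{1/2}(\beta-\beta_*)\|$. With probability at least $1/2$, both $\|v\|\le r$ and $|\langle\beta-\beta_*,v\rangle|\ge t/2$ hold. Hence, on the ball,
$$\Phi(\beta)-\Phi(\beta_*)\ge c\,(t^2\wedge1)\ge\mu\|\beta-\beta_*\|^2,\qquad \mu=\frac c{4\kappa_0}. \tag{8}$$

We use the averaging scheme of Lacoste-Julien et al. (2012), with steps $\gamma_k=2/(\mu(k+1))$ and weights proportional to $k$. Let $D_k=\mathbb E\|\beta_k-\beta_*\|^2$ and $E_k=\mathbb E\Phi(\beta_k)-\Phi(\beta_*)$. Convexity and (8) give
$$D_{k+1}\le(1-\mu\gamma_k)D_k-\gamma_kE_k+\gamma_k^2B^2 .$$
Rearranging,
$$kE_k\le\frac\mu2\big(k(k-1)D_k-k(k+1)D_{k+1}\big)+\frac{2B^2}\mu .$$
Summing over $k$ yields $\mathbb E\Phi(\bar\beta)-\Phi(\beta_*)\le4B^2/(\mu N)$. The excess risk of $A^\top\beta$ is $t^2/2$, so (8) concludes the proof. ∎

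### C.2 Final theorem

Let $N_0=\lceil C_2d\omega^2\rceil$ and $T=\lceil\log_2\kappa\rceil\wedge\lfloor K/(2N_0)\rfloor$, so that $T\le d$. If all groups succeed, Lemma S5 shows that the hypothesis of Lemma S6 holds with
$$\kappa_0=2+\kappa2^{-T}\le3+2\kappa\,2^{-K/(2N_0)}.$$

If $T\ge1$, each group has $N=\lfloor K/(2T)\rfloor$ clients, and $\lambda=N/\omega^2\ge d$. The probability that some group fails is at most
$$de^{-c\lambda}\le\frac C{\lambda d}\le\frac{Cd\omega}K .$$
The truncated loss is at most 1, so Lemma S6, applied to the remaining clients, gives the theorem. ∎
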